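\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\val}{\mathrm{val}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{On the Value of Randomness and Forecasts for Revenue Management in Green Data Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine, up to constant factors, the optimal competitive ratio for maximizing the net profit of a green data center whose jobs have arbitrary lengths, node requirements and deadlines. A completed job pays in proportion to its size. Jobs may wait, and they may be abandoned at the loss of the energy spent on them. We assume that energy never costs more than a $1-v$ fraction of the charging rate. If the energy forecast is as long as the longest job, the optimal randomized ratio against an oblivious adversary is $\Theta(\log(1/v))$, with or without preemption. Without a forecast, it is $\Theta(v^{-1/2}\log(1/v))$ with preemption and $\Theta(1/v)$ without. For deterministic algorithms on $M$ nodes, it is $\Theta(M/v)$ with a forecast and $\Theta(M/v^2)$ without. A forecast covering only a fixed fraction of the longest job leaves the worst-case ratio polynomial in $1/v$.
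\end{abstract}

\section{Introduction}

A \emph{green data center} produces renewable (``green'') energy and buys grid (``brown'') energy when its own supply falls short. Green energy is free but cannot be stored, and the price of brown energy changes over time. The profit from a job therefore depends on when the job runs. When brown energy is expensive, a job that is started and not finished can cost more than many finished jobs earn.

Wang, Zhang and Li~\cite{WZL14}, building on the GreenSlot system~\cite{Goiri11}, formulated the resulting online problem and named it GDC-RM. They argued that randomness improves the worst-case profit. Their analysis concerns identical jobs, and they left the general setting as future work. We address that setting: \emph{How much of the optimal net profit can be guaranteed for arbitrary jobs, and how much do randomness, forecasts and preemption each contribute?}

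Table~\ref{tab:results} gives the answer. The parameter $v$ is the profit margin at the highest energy price. The randomized ratios depend on $v$ alone, with no dependence on job lengths, node requirements, slack, or the size of the data center. Randomness and a forecast together give a logarithmic ratio, while either one alone leaves a polynomial ratio. The forecast must cover the length of a job, but it need not reach the job's deadline. Preemption changes the order of the ratio only for randomized algorithms without a forecast.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}\hline
algorithms & forecast covers the longest job & no forecast\\ \hline\hline
deterministic, preemptive or not & $\Theta(M/v)$ & $\Theta(M/v^2)$\\ \hline
randomized, non-preemptive & $\Theta(\log(1/v))$ & $\Theta(1/v)$\\ \hline
randomized, preemptive & $\Theta(\log(1/v))$ & $\Theta(v^{-1/2}\log(1/v))$\\ \hline
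\end{tabular}
\caption{Optimal competitive ratios in the model of Section~\ref{sec:model}, with $M$ nodes and margin $v$.}
\label{tab:results}
\end{table}

\subsection{Problem formulation}\label{sec:model}

\paragraph*{Machine resources}
Time consists of slots $t=1,2,\ldots$. There are $M$ nodes, and each serves at most one job per slot.

\paragraph*{Jobs}
An input has finitely many jobs. Job $j$ is revealed at its release slot $r_j$, together with its deadline $d_j$, its length $p_j$, and its node requirement, or \emph{width}, $q_j\le M$. All four are positive integers. The job may run in the slots $r_j,\ldots,d_j$, and it uses $q_j$ nodes whenever it runs. Its \emph{latest start} is $\lambda_j=d_j-p_j+1\ge r_j$.

\paragraph*{Deadline-driven revenue}
We normalize the charging rate to $1$. Job $j$ pays $p_jq_j$ if it runs for $p_j$ slots, and nothing otherwise. In the \emph{non-preemptive} setting these slots must be consecutive; in the \emph{preemptive} setting they need not be. The scheduler does not have to decide on a job at its arrival, and it may abandon a started job. Our algorithms never migrate or restart a job. Our bounds hold whether or not these operations are allowed.

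\paragraph*{Time-sensitive costs}
Running $x$ nodes in slot $t$ costs $f_t(x)=b_t\max\{0,x-g_t\}$, where $g_t$ is the green supply and $b_t$ is the brown price. Both sequences are arbitrary, subject to
\[
0\le b_t\le 1-v
\]
for a known \emph{margin} $v\in(0,1/4]$. This is the quantity $v_{on}$ of~\cite{WZL14}, which is about $0.17$ for the prices used there. Our upper bounds hold for all convex $f_t$ with $f_t(0)=0$ and increments in $[0,1-v]$. Our lower bounds use only $b_t\equiv 1-v$ and $g_t\in\{0,M\}$.

With a \emph{forecast of length $H$}, the scheduler knows $f_t,\ldots,f_{t+H-1}$ at the beginning of slot $t$. ``With a forecast'' means $H\ge\max_jp_j$, and ``without a forecast'' means $H=1$.

\paragraph*{Objective}
We maximize the net profit: the revenue from completed jobs minus the cost of all energy used, including the energy spent on abandoned jobs.

\subsection{Related work}

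The closest work is~\cite{WZL14} and its sequel~\cite{WZYL15}. They give lower bounds for the heuristics First-Fit and Best-Fit, and state that a random mixture of the two, Random-Fit, is $1.25$-competitive for identical jobs. The argument examines two neighboring slots, and the bound fails in general. Take one node, ample green energy, and two jobs of length $2$ with windows $[1,5]$ and $[2,3]$. Random-Fit starts the first job at once and loses the second, while the optimum completes both. We use no result of these papers.

When energy is free, the problem is deadline scheduling with proportional values. On one machine the optimal deterministic ratio is $4$ if jobs can be interrupted~\cite{Baruah92,Woeginger94}; see~\cite{BHM26} for recent results. If started jobs must run to completion, the randomized ratio grows at least logarithmically with the ratio of job lengths~\cite{LT94}. Penalties for abandoned jobs are studied in~\cite{CTH11,Fung14}, and time-varying capacity in~\cite{MPSVW25}. These models have no time-varying energy prices. Time-of-use tariffs are treated offline in~\cite{CMRSV18}. Pruhs and Stein~\cite{PS10} maximize revenue minus energy cost on a speed-scalable processor, where a bounded ratio requires resource augmentation. We know of no earlier competitive guarantee for the general problem GDC-RM.

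We borrow several ideas. Ashwinkumar and Kleinberg~\cite{AK09} showed that the randomized ratio of the matroid buyback problem is logarithmic in the cancellation factor. Our randomly shifted geometric grid comes from their work, and it is a form of classify-and-randomly-select~\cite{ABFR94}. Admission by a threshold on marginal gain is standard in streaming submodular maximization~\cite{BMKK14}. Our logarithmic lower bound adapts the constructions of~\cite{LT94,AK09}, and our deterministic algorithm adapts the replacement rules of~\cite{Woeginger94,Fung14}. Unlike a bid in the buyback problem, a job here has no fixed value. Its profit depends on when it runs, on which jobs share the green energy with it, and possibly on a supply that is not yet known.

\section{Algorithms}

\begin{definition}[Competitive ratio~\cite{BE98}]
Let $OPT$ be the optimal offline net profit in the setting under consideration. An online algorithm with net profit $ON$ is $k$-competitive if there is a constant $\delta$ such that $k\cdot\E[ON]\ge OPT-\delta$ for every input fixed in advance.
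\end{definition}

\begin{theorem}\label{thm:main}
For every $M\ge1$ and $v\in(0,1/4]$, the optimal competitive ratios of GDC-RM are those in Table~\ref{tab:results}. The hidden constants are absolute, and the upper bounds hold with $\delta=0$.
\end{theorem}

The randomized upper bounds are Theorems~\ref{thm:reserve}--\ref{thm:blind}. The matching lower bounds are Theorems~\ref{thm:lower} and~\ref{thm:nonpre}. The deterministic bounds are Theorem~\ref{thm:det} in the appendix.

\subsection{Virtual schedules and the offline optimum}

For integers $x\ge0$, define the \emph{gain} $W_t(x)=\min\{x,M\}-f_t(\min\{x,M\})$. This function is concave, has increments in $[0,1]$, and is constant for $x\ge M$. Since $W_t(0)=0$, it is subadditive and $W_t(x)/x$ is nonincreasing. Moreover,
\begin{equation}\label{eq:W}
v\min\{x,M\}\le W_t(x)\le x .
\end{equation}
A schedule that runs $x_t$ nodes in slot $t$ has net profit
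\begin{equation}\label{eq:val}
\val=\sum_tW_t(x_t)-\text{waste},
\end{equation}
where the \emph{waste} is the number of node-slots that earn no revenue. We may assume that an optimal schedule has no waste.

A job is \emph{open} from the first slot in which it runs until it is completed or abandoned. A \emph{virtual schedule} may use more than $M$ nodes, provided that the open jobs have total width at most $8M$ in every slot. Its \emph{value} is defined by~\eqref{eq:val}.

\begin{lemma}\label{lem:virtual}
An online virtual schedule can be converted online into a randomized schedule on $M$ nodes with expected net profit at least $\val/32$. Each job either runs in the same slots as before, on a fixed set of nodes, or does not run at all.
\end{lemma}

\begin{proof}
Simulate $32$ copies of the data center: $16$ for jobs wider than $M/2$, and $16$ for the other jobs. When a job is opened, assign it free nodes in one copy of its kind, and hold these nodes while it is open. This is always possible. Otherwise each of those $16$ copies would have more than $M/2$ nodes held, for a total above $8M$. By subadditivity, the net profits of the copies sum to at least $\val$. Execute one copy, chosen uniformly at random in advance.
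\end{proof}

A \emph{block} of job $j$ is a placement of $j$ on an interval of $p_j$ slots within $[r_j,d_j]$. The \emph{last block} of $j$ uses the interval $[\lambda_j,d_j]$. We also use the letters $i,j$ for blocks; a block $j$ has an interval $I_j$ and inherits the parameters of its job. For a set $S$ of blocks, let $x_t(S)$ be the total width of the blocks containing $t$, and put
\[
G(S)=\sum_tW_t(x_t(S)),\qquad V(S)=\sum_{j\in S}p_jq_j,\qquad G(j\mid S)=G(S\cup\{j\})-G(S).
\]
We call $V(S)$ the \emph{volume} of $S$. The function $G$ is monotone and submodular, and $G(S)\le V(S)$. A \emph{packing} is a set $S$ of blocks of distinct jobs with $x_t(S)\le4M$ for all $t$.

Fix an optimal schedule, in either setting. Its work on job $j$ is \emph{early} if it is done before slot $\lambda_j$, and \emph{late} otherwise. Let $e_t$ and $\ell_t$ be the numbers of nodes doing early and late work in slot $t$.

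\begin{lemma}\label{lem:split}
There is a packing $S$, consisting of last blocks of jobs that the optimal schedule completes, such that $OPT\le\sum_tW_t(e_t)+G(S)$.
\end{lemma}

\begin{proof}
The set $S$ of the last blocks of all completed jobs satisfies $x_t(S)\ge\ell_t$ for every $t$. Replace it by a minimal subset with this property. The inequality then follows from subadditivity.

Suppose that $x_t(S)>4M$. Among the blocks containing $t$, take those that start earliest until their width reaches $M$. Form a second group in the same way from those that end latest. Each group has width below $2M$, so some block $j$ containing $t$ is in neither. Every slot of $I_j$ up to $t$ lies in all blocks of the first group, and every later slot of $I_j$ lies in all blocks of the second. Since late work never uses more than $M$ nodes, $j$ can be removed. This contradicts minimality.
\end{proof}

\subsection{A randomized algorithm Reserve-Fit}

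Reserve-Fit starts a job at the first opportunity at which its marginal gain per node reaches a random reserve. Let
\[
L=\lceil2\log_2(1/v)\rceil+10,\qquad\text{so that}\qquad 2^L\ge1024/v^2 .
\]
Given a \emph{shift} $s\in\{0,\ldots,L-1\}$, the \emph{reserve} $\tau_j$ of job $j$ is the largest number $2^{s+kL}$, $k\in\mathbb Z$, that is at most $p_j$. The job is \emph{eligible} if $p_j\le16\tau_j/v$.

Capacity is managed by the procedure Gate, which we use again in Section~\ref{sec:blind}. Blocks of eligible jobs are offered to it one at a time, each at the beginning of its first slot. An admitted block is \emph{running} until it is aborted or its last slot is over.

\begin{algorithm}[ht]
\caption{Gate, on being offered a block $j$}
\begin{algorithmic}[1]
\IF{the running blocks with reserve at least $\tau_j$ have total width at least $2M$}
\STATE refuse $j$;
\ELSE
\STATE admit $j$;
\STATE for every $\tau$ such that the running blocks with reserve above $\tau$ have total width at least $3M$, abort all running blocks with reserve $\tau$.
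\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Reserve-Fit (virtual schedule)}
\begin{algorithmic}[1]
\STATE Draw the shift $s$ uniformly at random and set $A=\emptyset$.
\FOR{each slot $t$, and each eligible job $j$ not yet admitted with $r_j\le t\le\lambda_j$}
\STATE consider the block of $j$ that starts in slot $t$;
\STATE if $G(j\mid A)\ge\tau_jq_j$, offer it to Gate, and add it to $A$ if it is admitted.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Aborted blocks remain in $A$. The test in line 4 needs only $f_t,\ldots,f_{t+p_j-1}$.

\begin{theorem}\label{thm:reserve}
In the non-preemptive setting with a forecast, Reserve-Fit, converted by Lemma~\ref{lem:virtual}, is $O(\log(1/v))$-competitive.
\end{theorem}

We first analyze Gate for a fixed shift and an arbitrary sequence of offers. Let $A$ be the final set of admitted blocks, let $K\subseteq A$ be the set of aborted blocks, and put
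\[
T=\sum_{i\in A}\tau_iq_i .
\]
Call a slot $t$ \emph{exposed} if $x_t(A)<M$. For a block $j\notin A$, only exposed slots contribute to $G(j\mid A)$.

\begin{lemma}\label{lem:gate}
Gate has the following properties.
\begin{enumerate}
\item[(a)] After each offer, the running blocks have total width below $6M$.
\item[(b)] $G(A)\ge vT/7$ and $\val\ge G(A)/2$.
\item[(c)] Let $R$ be a packing of refused blocks, each containing an exposed slot. For each $j\in R$ there is a nonempty set $Z_j\subseteq A$ of blocks with reserve at least $\tau_j$, all ending in $I_j$ before its first exposed slot, such that
\[
\sum_{j\in R}q_j\min_{i\in Z_j}\tau_i\le4T .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By the admission rule, the running blocks of any one reserve have width below $3M$. By the abort rule, so do the running blocks above the lowest running reserve.

(b) Consider an event in which blocks of reserve $\tau$ are aborted. Their width is below $3M$. When one of them was admitted, the running width above $\tau$ was below $2M$, and now it is at least $3M$. Hence blocks with reserve above $\tau$ and total width more than $M$ were admitted in between. Each event removes all running blocks of reserve $\tau$, so these periods are disjoint for a fixed $\tau$. The total aborted width at reserve $\tau$ is therefore at most three times the total admitted width above $\tau$. By eligibility,
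\begin{equation}\label{eq:K}
V(K)\le\sum_\tau\frac{16\tau}{v}\cdot3\sum_{i\in A:\,\tau_i>\tau}q_i\le\frac{48}{v}\cdot\frac{T}{2^L-1}\le\frac{vT}{21}.
\end{equation}
By (a), $x_t(A\setminus K)<6M$ for all $t$. Using~\eqref{eq:W} and $V(A)\ge T$, we get
\[
G(A)\ge G(A\setminus K)\ge\frac v6\bigl(V(A)-V(K)\bigr)\ge\frac{vT}{7}.
\]
Thus $V(K)\le G(A)/3$. Each node-slot of an aborted block is either executed and wasted, or not executed, which lowers the gain by at most $1$. Hence $\val\ge G(A)-V(K)\ge G(A)/2$.

(c) Let $t$ be the first exposed slot of $I_j$. When $j$ was refused, blocks with reserve at least $\tau_j$ and total width at least $2M$ were running. Let $Z_j$ consist of those among them that do not contain $t$. They contain the first slot of $I_j$, so they end in $I_j$ before $t$. Since $t$ is exposed, their width exceeds $M$. Therefore
\[
q_j\min_{i\in Z_j}\tau_i\le\frac{q_j}{M}\sum_{i\in Z_j}\tau_iq_i .
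\]
For a fixed $i$, all $j\in R$ with $i\in Z_j$ contain the last slot of $i$, so their widths sum to at most $4M$. Summing over $j$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:reserve}
For every packing $S$, Reserve-Fit satisfies $G(S)\le44L\cdot\E[\val]$.
\end{lemma}

\begin{proof}
Give each $j\in S$ the share
\[
u_j=q_j\sum_{t\in I_j}\frac{W_t(x_t(S))}{x_t(S)},
\]
and write $u(S')=\sum_{j\in S'}u_j$. Then $u(S)=G(S)$. Since $W_t(x)/x$ is nonincreasing, $u(S')\le G(S')$ for every $S'\subseteq S$. By~\eqref{eq:W}, $vp_j/4\le u_j/q_j\le p_j$. Choose $\theta_j\in\{2^k:k\in\mathbb Z\}$ with $2\theta_j\le u_j/q_j<4\theta_j$. Then
\[
\theta_j\le p_j<16\theta_j/v<2^L\theta_j .
\]

Fix a shift $s$ and let $S_s=\{j\in S:\log_2\theta_j\equiv s\pmod L\}$. By the last display, every $j\in S_s$ is eligible and has $\tau_j=\theta_j$. Hence
\[
2\tau_jq_j\le u_j<4\tau_jq_j\qquad(j\in S_s).
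\]
Summing the tests passed by the admitted blocks gives $T\le G(A)$. We divide $S_s$ into three parts, using the final set $A$.

\begin{enumerate}
\item \emph{Blocks whose job was admitted, at any starting slot.} Their shares sum to at most $4T$.

\item \emph{Other blocks with $G(j\mid A)<\tau_jq_j$.} Call this set $S'$. By monotonicity and submodularity,
\[
u(S')\le G(A\cup S')\le G(A)+\sum_{j\in S'}\tau_jq_j\le G(A)+u(S')/2 .
\]
So $u(S')\le2G(A)$.

\item \emph{The remaining blocks.} Such a block $j$ was considered in its first slot, because its job was never admitted. By submodularity it passed the test, so Gate refused it. It contains an exposed slot, since $G(j\mid A)>0$. By Lemma~\ref{lem:gate}(c), these blocks have $\sum_j\tau_jq_j\le4T$, and their shares sum to at most $16T$.
\end{enumerate}

Thus $u(S_s)\le22G(A)\le44\,\val$ under shift $s$. The $L$ sets $S_s$ partition $S$, so summing over $s$ proves the lemma.
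\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reserve}]
An optimal non-preemptive schedule is a packing $S$ with $G(S)=OPT$. Apply Lemmas~\ref{lem:reserve} and~\ref{lem:virtual}.
\end{proof}

The same algorithm handles geographically distributed data centers, another direction proposed in~\cite{WZL14}.

\begin{corollary}
Consider any number of sites, each with its own nodes, its own costs with margin at least $v$, and a forecast. Each job must run non-preemptively at one site from a job-specific list. The optimal randomized ratio for this problem is $\Theta(\log(1/v))$.
\end{corollary}

\begin{proof}
Use one common shift, and one Gate and one set $A$ per site. In each slot, try a waiting job at each site on its list until it is admitted. In the proof of Lemma~\ref{lem:reserve}, define the shares and bound parts 2 and 3 site by site. Part 1, taken over all sites, is at most four times the sum of the sites' values of $T$. Apply Lemma~\ref{lem:virtual} at each site. The lower bound is Theorem~\ref{thm:lower}(a).
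\end{proof}

\subsection{An algorithm Green-Fit for job preemption}

A preemptive optimum can collect green energy that is scattered over a long window. Green-Fit competes with the early part of such a schedule. It has a parameter $\theta\in(0,1]$ and uses no forecast.

\begin{algorithm}[ht]
\caption{Green-Fit$(\theta)$ in slot $t$ (virtual schedule)}
\begin{algorithmic}[1]
\STATE Let $\gamma_t$ be the largest $x\in\{0,\ldots,M\}$ with $W_t(x)\ge\theta x$.
\STATE Let $y_t$ be the least number in $\{0,1,2,4,8,\ldots\}$ that is at least $\gamma_t$.
\STATE List the following jobs of width at most $y_t$: first the open jobs, in order of opening; then the jobs never opened with $r_j\le t\le\lambda_j$.
\STATE \emph{Select} jobs from the front of the list until their total width is at least $y_t$ or the list is exhausted.
\STATE Run the selected jobs, and also every open job whose remaining length is $d_j-t+1$.
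\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:green}
In the preemptive setting with a forecast, there is an $O(\log(1/v))$-competitive randomized algorithm.
\end{theorem}

\begin{lemma}\label{lem:green}
Green-Fit produces a virtual schedule with no waste. Moreover:
\begin{enumerate}
\item[(a)] If $\theta=2^{-s}$ with $s$ uniform in $\{0,\ldots,L-1\}$, then $\sum_tW_t(e_t)\le16L\cdot\E[\val]$.
\item[(b)] If $\theta=v$, then no job is interrupted, and $\sum_tW_t(e_t)\le(8/v)\,\val$.
\end{enumerate}
\end{lemma}

\begin{proof}
A job is opened no later than its latest start, so line 5 ensures that it is completed. Label each opened job with the value of $y_t$ in the slot in which it is opened. When a job with label $y$ is opened, all open jobs with that label have already been selected, so their width is below $y$. Hence the open jobs with label $y$ always have width below $2y$. Labels are powers of two below $2M$, so the total open width is below $8M$.

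Let $z_t$ be the width selected in slot $t$, and let $z=\sum_tz_t$. We have $z_t\le2y_t\le4\gamma_t$. Concavity gives $W_t(z_t)\ge\theta\min\{z_t,\gamma_t\}\ge\theta z_t/4$, and so $\val\ge\theta z/4$.

Let $D=\{t:W_t(e_t)\ge\theta e_t\}$. For $t\in D$ we have $e_t\le\gamma_t\le y_t$. We claim that
\begin{equation}\label{eq:early}
\sum_{t\in D}e_t\le2z\le8\,\val/\theta .
\end{equation}
The slots of $D$ with $z_t\ge y_t$ contribute at most $z$. In any other slot $t\in D$, the list is exhausted. Suppose that the optimum does early work on job $j$ in such a slot. Then $q_j\le y_t$ and $r_j\le t<\lambda_j$, so Green-Fit either selects $j$ in slot $t$ or has already completed it. In the latter case it has selected $j$ in $p_j$ slots, since before $\lambda_j$ a job runs only when selected. Consequently, for each $j$, the number of such slots is at most the number of slots in which $j$ is selected. These slots therefore also contribute at most $z$, which proves~\eqref{eq:early}.

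(a) If $e_t>0$, then $W_t(e_t)/e_t\in[v,1]$. So one of the $L$ values of $\theta$ satisfies $\theta e_t\le W_t(e_t)<2\theta e_t$. Multiply~\eqref{eq:early} by $2\theta$ and sum over these $L$ values.

(b) Here $D$ contains every slot, and the bound follows from $W_t(e_t)\le e_t$. Also $\gamma_t=M$ for all $t$, so $y_t$ is a constant $y$. When a job is opened, the jobs ahead of it in the list have width below $y$. This width never increases, so the job is selected in every slot until it is completed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:green}]
With probability $1/2$ each, run Reserve-Fit or the version of Green-Fit in Lemma~\ref{lem:green}(a). By Lemmas~\ref{lem:split}, \ref{lem:reserve} and~\ref{lem:green}, the expected value is at least $OPT/(88L)$. Apply Lemma~\ref{lem:virtual}.
\end{proof}

Three assumptions of the model can be relaxed, one at a time.

\begin{corollary}
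With a forecast, the following hold for randomized algorithms in both settings.
\begin{enumerate}
\item[(a)] If the forecast gives the prices exactly, but only fixed estimates $\hat g_t$ with $\hat g_t\le g_t\le\kappa\hat g_t$, then the ratio $O(\kappa\log(1/v))$ is achievable.
\item[(b)] If a bound $P$ on the job lengths is known, then the ratio $O(\log(P/v))$ is achievable without abandoning any started job.
\item[(c)] Suppose only that $b_t\le1$, and treat $v$ as a parameter of the algorithm. The expected net profit is an $\Omega(1/\log(1/v))$ fraction of the net profit of every schedule whose net profit is at least $2v$ times its revenue.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Run the algorithm on the estimates. For $x\le M$ we have $W_t(x)=(1-b_t)x+b_t\min\{x,g_t\}$, so the estimated gains satisfy $\hat W_t\le W_t\le\kappa\hat W_t$. By~\eqref{eq:val}, the true profit of the algorithm is at least its estimated profit, and the estimated optimum is at least $OPT/\kappa$.

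(b) The proofs allow any larger $L$, so add $\lceil\log_2P\rceil$ to it. The reserves of eligible jobs lie in $[v/16,P]$ and are now all equal. Hence Gate never aborts a block.

(c) Removing waste preserves the hypothesis on the schedule, so we may use it in place of the optimum. For Reserve-Fit, $\val\ge G(A)/2$ follows from~\eqref{eq:K} and $T\le G(A)$. The margin is otherwise used only to ensure $u_j\ge vp_jq_j/4$ and $W_t(e_t)\ge ve_t$. Omit the shares and slots that violate these inequalities. This loses at most $5v/4$ times the revenue, which is at most $5/8$ of the net profit.
\end{proof}

\subsection{A randomized algorithm Blind-Fit}\label{sec:blind}

Without a forecast, we cannot tell which last blocks will meet green energy. Blind-Fit ignores energy altogether. It samples blocks so that overlapping blocks of similar length end at almost the same time, and can therefore stand in for one another. Let $a=\lfloor v^{-1/2}\rfloor$.

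\begin{algorithm}[ht]
\caption{Blind-Fit (virtual schedule)}
\begin{algorithmic}[1]
\STATE Draw the shift $s$ and an integer $c\in\{0,\ldots,3a-1\}$ independently and uniformly at random.
\STATE In slot $\lambda_j$, offer the last block of job $j$ to Gate if $p_j<2\tau_j$ and $\lfloor ad_j/\tau_j\rfloor\equiv c\pmod{3a}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:blind}
Without a forecast, there are randomized algorithms with ratio $O(v^{-1/2}\log(1/v))$ in the preemptive setting and $O(1/v)$ in the non-preemptive setting.
\end{theorem}

\begin{lemma}\label{lem:blind}
For every packing $S$ of last blocks, Blind-Fit satisfies $G(S)\le12aL\cdot\E[\val]+V(S)/a$.
\end{lemma}

\begin{proof}
Fix $(s,c)$. Suppose that two offered blocks $i,j$ have the same reserve $\tau$ and share a slot. Then $|d_i-d_j|<2\tau$, so $\lfloor ad_i/\tau\rfloor$ and $\lfloor ad_j/\tau\rfloor$ differ by at most $2a$. They are congruent modulo $3a$, and hence equal. Thus
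\begin{equation}\label{eq:cell}
|d_i-d_j|<\tau/a .
\end{equation}

Let $S'$ be the set of offered blocks of $S$, and let $n_j$ be the number of exposed slots in $I_j$. Then
\[
G(S')\le G(A\cup S')\le G(A)+\sum_{j\in S'\setminus A}n_jq_j .
\]
Apply Lemma~\ref{lem:gate}(c) to the blocks $j\in S'\setminus A$ with $n_j>0$. There are two cases.

\begin{enumerate}
\item Some $i\in Z_j$ has $\tau_i=\tau_j$. All exposed slots of $I_j$ come after $d_i$, so~\eqref{eq:cell} gives $n_j\le d_j-d_i<p_j/a$. These blocks contribute at most $V(S')/a$.
\item Every $i\in Z_j$ has $\tau_i\ge2^L\tau_j$. Then $n_j\le p_j<2^{1-L}\min_{i\in Z_j}\tau_i$. These blocks contribute at most $2^{3-L}T\le vT/7\le G(A)$.
\end{enumerate}

Therefore $G(S')\le2G(A)+V(S')/a\le4\,\val+V(S')/a$. Each job is offered for exactly one of the $3aL$ pairs $(s,c)$, because $p_j<2\tau_j$ holds exactly when $s\equiv\lfloor\log_2p_j\rfloor\pmod L$. Sum over all pairs and use the subadditivity of $G$.
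\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
Take $S$ from Lemma~\ref{lem:split}, and let $F_1$ be the expected value of Blind-Fit. Let $F_2$ be the expected value of Reserve-Fit when it bases its decisions on the fictitious gains $v\min\{x,M\}$. This version needs no forecast, and by~\eqref{eq:W} its true value is at least its fictitious value. The fictitious gain of $S$ is at least $vV(S)/4$, so Lemma~\ref{lem:reserve} gives $V(S)\le176LF_2/v$. Since $v^{-1/2}/2\le a\le v^{-1/2}$, Lemma~\ref{lem:blind} yields
\[
OPT\le\sum_tW_t(e_t)+Lv^{-1/2}\,(12F_1+352F_2).
\]
Choose uniformly among these two schedulers and Green-Fit, all of which have nonnegative value, and apply Lemma~\ref{lem:virtual}. In the preemptive setting, use Green-Fit as in Lemma~\ref{lem:green}(a); the ratio is $O(Lv^{-1/2})$. In the non-preemptive setting, use it as in Lemma~\ref{lem:green}(b); the ratio is $O(1/v+Lv^{-1/2})=O(1/v)$.
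\end{proof}

\section{Performance Limits}

In this section, we show that the randomized ratios above are optimal. We take $M=1$, $b_t\equiv1-v$ and $g_t\in\{0,1\}$; multiplying all widths and supplies by $M$ gives the same bounds for every $M$. A slot is \emph{green} if $g_t=1$ and \emph{brown} otherwise. A completed job gains $1$ in each green slot and $v$ in each brown slot. A wasted brown slot costs more than $1/2$.

By Yao's principle~\cite{BE98}, it suffices to bound the expected profit of deterministic algorithms on a random input. Independent repetitions in disjoint periods remove the additive constant $\delta$. Since no ratio is below $1$, we may assume that $v$ is sufficiently small.

\subsection{Jobs without slack}

\begin{theorem}\label{thm:lower}
In both settings, every randomized algorithm has competitive ratio
\begin{enumerate}
\item[(a)] $\Omega(\log(1/v))$, even if all energy costs are known in advance;
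\item[(b)] $\Omega(v^{-1/2}\log(1/v))$ without a forecast;
\item[(c)] $\Omega(\sqrt{\varepsilon/v})$ on jobs of length at most $P=\lfloor1/(4v)\rfloor$, if $0<\varepsilon<1$ and $H\le(1-\varepsilon)P$.
\end{enumerate}
\end{theorem}

All three parts use the following input. Fix lengths $n\le p_1<\cdots<p_n$. Fix integers $\sigma_k$ with $\sigma_1=\sigma_n=0$ and $0\le\sigma_k\le p_k-p_{k-1}$ for $1<k<n$. Job $k$ has release slot $k$, length $p_k$ and deadline $k+p_k-1$. Draw a random $N\in\{1,\ldots,n\}$ and release only jobs $1,\ldots,N$. The last $\sigma_N$ slots of job $N$ are green, and all other slots are brown. Thus $OPT\ge\max\{vp_N,\sigma_N\}$. Write
\[
\pi_k=\Pr[N\ge k],\qquad h_k=\Pr[N=k\mid N\ge k],\qquad \beta_k=vp_k+h_k\sigma_k .
\]

\begin{lemma}\label{lem:chain}
Suppose that $\beta_k\le1/2$ for all $k$, and that either $H\le p_1$ or all $\sigma_k$ are zero. Then every deterministic algorithm has expected net profit at most $\max_k\pi_k\beta_k$.
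\end{lemma}

\begin{proof}
Green slots, if there are any, begin no earlier than slot $N+p_{N-1}$. They lie after the deadlines of jobs $1,\ldots,N-1$, and they are not visible in slots $1,\ldots,N$. So the algorithm behaves in the same way through slot $k$ for all $N\ge k$.

Let $k_1<k_2<\cdots$ be the jobs that it runs in their release slots when $N=n$. No other job can be completed, whatever $N$ is. If there are no such jobs, the profit is at most $0$. Otherwise, note that all jobs need slot $n$, so at most one is completed. Every other started job wastes a brown slot. The net profit is therefore at most
\[
\sum_{i:\,k_i\le N}\bigl(vp_{k_i}+\sigma_{k_i}\mathbf 1[N=k_i]\bigr)-\frac12\,\bigl|\{i\ge2:k_i\le N\}\bigr| .
\]
The expectation of this expression is $\pi_{k_1}\beta_{k_1}+\sum_{i\ge2}\pi_{k_i}(\beta_{k_i}-1/2)\le\pi_{k_1}\beta_{k_1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
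(a) Let $n$ be the largest integer with $n2^n\le1/v$. Put $p_k=n2^{k-1}$, $\sigma_k=0$ and $\pi_k=2^{1-k}$. Then $\beta_k\le1/2$, and the algorithm earns at most $vn$ in expectation. Also $\E[OPT]\ge\sum_k2^{-k}vp_k=vn^2/2$. The ratio is at least $n/2=\Omega(\log(1/v))$.

(b) With $a=\lfloor v^{-1/2}\rfloor$, put
\[
n=\Bigl\lfloor\frac{a\ln a}{4}\Bigr\rfloor,\qquad p_1=\lceil a^{3/2}\rceil,\qquad p_{k+1}=p_k+\lfloor p_k/a\rfloor,\qquad \pi_k=\frac{p_1}{p_k},
\]
and let $\sigma_k=p_k-p_{k-1}$ for $1<k<n$. For large $a$ we have $n\le p_1$ and $p_n\le p_1e^{n/a}\le p_1a^{1/4}\le a^2/4$. Since $a\le p_k$ and $p_{k+1}\le2p_k$,
\[
\frac{p_{k+1}}{4a}\le p_{k+1}-p_k\le\frac{p_{k+1}}a .
\]
As $h_k=(p_{k+1}-p_k)/p_{k+1}$, it follows for $1<k<n$ that
\[
\frac{p_k}{16a^2}\le h_k\sigma_k\le\frac{p_k}{a^2}.
\]
Because $v\le1/a^2$, we get $\beta_k\le2p_k/a^2\le1/2$ for all $k$. By Lemma~\ref{lem:chain}, the algorithm earns at most $2p_1/a^2$ in expectation. On the other hand,
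\[
\E[OPT]\ge\sum_{1<k<n}\pi_kh_k\sigma_k\ge\frac{(n-2)\,p_1}{16a^2}.
\]
The ratio is at least $(n-2)/32=\Omega(v^{-1/2}\log(1/v))$.

(c) Let $n=\lfloor\sqrt{\varepsilon P}\rfloor$. If $n<4$, then $\varepsilon/v=O(1)$ and there is nothing to prove. Otherwise put $p_k=P-(n-k)n$, let $h_k=1/n$ for $k<n$, and let $\sigma_k=\lfloor n/4\rfloor$ for $1<k<n$. Then $p_1\ge(1-\varepsilon)P+n$, which is at least both $H$ and $n$. Also $\beta_k\le1/4+1/4$, so the algorithm earns at most $1/2$ in expectation. Finally,
\[
\Pr[1<N<n]=(1-1/n)-(1-1/n)^{n-1}\ge1/4 .
\]
Hence $\E[OPT]\ge\lfloor n/4\rfloor/4=\Omega(\sqrt{\varepsilon/v})$.
\end{proof}

\subsection{No preemption and no forecast}

\begin{theorem}\label{thm:nonpre}
In the non-preemptive setting without a forecast, every randomized algorithm has competitive ratio $\Omega(1/v)$, even if it may restart jobs.
\end{theorem}

\begin{proof}
Release one job of even length $p$, where $1/(2v)\le p\le1/v$. Odd slots are brown, and each even slot is green independently with probability $v$. Choose the deadline so large that, with probability at least $1/2$, some $p$ consecutive slots of the window include $p/2$ green slots. Then $\E[OPT]\ge p/4$.

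Fix a deterministic algorithm. A \emph{run} is a maximal interval in which it executes the job. Let $X_t=1$ if a run starts in slot $t$ and includes slot $t+1$, and let $X_t=0$ otherwise. Let $Y_t$ be the number of green slots among $t+2,\ldots,t+p-1$. The variable $X_t$ is determined by the slots up to $t+1$, so it is independent of $Y_t$. Also $\E[Y_t]\le vp/2\le1/2$.

If a run starting in slot $t$ completes the job, it earns at most $vp+1+Y_t\le2+Y_t$. Every other run of two or more slots wastes a brown slot. Whether or not the job is completed, the net profit is therefore at most
\[
\frac52+\sum_tX_t\Bigl(Y_t-\frac12\Bigr).
\]
Its expectation is at most $5/2$, so the ratio is at least $p/10\ge1/(20v)$.
\end{proof}

\section{Conclusions}

We have determined the order of the optimal competitive ratio of GDC-RM for arbitrary jobs and a positive margin, when jobs may wait and may be abandoned. The results support the view of~\cite{WZL14} that randomness matters. It removes the dependence on the number of nodes and, given a forecast as long as the longest job, reduces the dependence on the margin from $1/v$ to $\log(1/v)$.

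Our constants are large and have not been optimized, so the bounds describe growth rates and do not predict performance on traces. Finding the sharp constants remains open. So does the case in which brown energy can cost more than the charging rate, where the gain is no longer monotone.

\appendix

\section{Competitive Analysis of Deterministic Algorithms}

\begin{theorem}\label{thm:det}
In both settings, the optimal deterministic ratio is $\Theta(M/v)$ with a forecast and $\Theta(M/v^2)$ without one.
\end{theorem}

\begin{proof}[Proof of the lower bounds]
Let $b_t\equiv1-v$ and $\Lambda=\lfloor M^2/(2v)\rfloor\ge2M$. First let there be no green energy. Release a \emph{wide} job with width $M$, length $2M$ and window $[1,2M]$. In each slot $t\in\{M+1,\ldots,2M\}$, provided that the algorithm has run the wide job in all earlier slots, release a \emph{thin} job with width $1$, length $\Lambda$ and deadline $t+\Lambda-1$.

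Suppose that the algorithm does not complete the wide job, and first fails to run it in slot $t$. If $t\le M$, it earns no revenue. If $t>M$, it can complete only the thin job released in slot $t$, so its net profit is at most $v\Lambda-(1-v)M^2\le0$. In both cases $OPT\ge2vM^2$.

If the algorithm completes the wide job, it misses all $M$ thin jobs and earns at most $2vM^2$. The optimum earns at least $vM\Lambda$, so the ratio is at least $M/(8v)$.

Without a forecast, set $g_t=M$ for the slots $t>2M$ of the instance exactly when the algorithm completes the wide job. In that case the optimum earns at least $M(\Lambda-M)\ge M\Lambda/2$, so the ratio is at least $M/(16v^2)$. Repeating either construction in disjoint periods removes the additive constant.
\end{proof}

\begin{proof}[Proof of the upper bounds]
Give each block $j$ an estimate $w_j$. With a forecast, put $w_j=G(\{j\})$ and $\rho=1$. Without one, put $w_j=vp_jq_j$ and $\rho=1/v$. In both cases,
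\[
vp_jq_j\le w_j\le G(\{j\})\le\min\{\rho w_j,\;p_jq_j\}.
\]
The algorithm runs one job at a time. In slot $t$, it scans the jobs never started with $r_j\le t\le\lambda_j$, and considers their blocks starting at $t$. It starts block $j$ if no block is running. If a block $i$ is running and $w_j\ge4p_iq_i$, it aborts $i$ and starts $j$. Let $A$ be the set of started blocks.

The set $A$ splits into chains, in which each block is aborted by the next and the final block $j$ is completed. Volumes grow by a factor of at least $4$ along a chain, so its aborted blocks have total volume at most $w_j/3$. The chain thus has volume at most $\frac43p_jq_j$ and earns at least $\frac23w_j\ge\frac23vp_jq_j$. Hence $ON\ge vV(A)/2$.

Take $S$ from Lemma~\ref{lem:split}. The jobs that the algorithm starts account for at most $V(A)$ of the early work and at most $V(A)$ of the volume of $S$. Early work on the other jobs occurs only in slots in which the algorithm is busy, so it totals at most $MV(A)$.

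Now let $j\in S$ belong to a job that is never started. When $j$ was considered in slot $\lambda_j$, some block $i\in A$ was running and $w_j<4p_iq_i$. Either $I_j\subseteq I_i$, or $I_j$ contains the last slot of $I_i$. Blocks of the first kind have total volume at most $4MV(A)$. For each $i$ there are at most $4M$ blocks of the second kind, and each has gain at most $4\rho p_iq_i$. By subadditivity,
\[
OPT\le(2+5M+16\rho M)\,V(A)\le23\rho M\,V(A)\le\frac{46\rho M}{v}\,ON. \qedhere
\]
\end{proof}

\end{document}
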